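# A Short Proof of the Identifiability Criterion for Direct Effects in Summary Causal Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

A summary causal graph records which time series cause which others, without recording the lags. For linear models without hidden confounding, Ferreira and Assaad (2024) determined when such a graph suffices to identify a direct effect by adjustment. We give a shorter, self-contained proof of their theorem. We first show that its conditions on paths and cycles only ask whether the cause, or one of its children, lies in the strongly connected component of the effect. Soundness then follows from a single edge of each path, with no case distinction. The same argument validates a family of adjustment sets that includes both of theirs. We also show that the necessity of the criterion is specific to adjustment and fails for arbitrary functionals of the observed distribution.

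## Introduction

In a linear structural causal model (SCM), the direct effect of one variable on another is a coefficient of a structural equation (Wright 1921). When the causal graph is known and acyclic, the single-door criterion says which regressions recover this coefficient (Spirtes et al. 1998; Pearl 2000). For time series, the relevant graph has a vertex for every series at every instant. Often one knows only its summary, which has one vertex per series and may be cyclic (Assaad, Devijver, and Gaussier 2022). The covariates must then be chosen so as to work whatever the lags are.

Assaad, Ez-Zejjari, and Zan (2023) showed that this is possible when the only cycles are self-loops. Ferreira and Assaad (2024) settled the general case and gave two proofs. The shorter one discards paths by three separate blocking arguments, projects the remaining paths to the summary graph, and sorts the projections into cases. The longer one uses five lemmas and four properties of walks. We know of no other proof.

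Strongly connected components have since been used for neighboring problems. Ferreira and Assaad (2026) identify nonparametric controlled direct effects when the component of the effect contains no other series, and their preprint invokes the 2024 theorem for the converse. Belciug, Ferreira, and Assaad (2025) simplify the criterion for *total* effects by replacing path conditions with conditions on components, and they adjust on parents of components.

Our proof takes this viewpoint to the linear direct effect. One elementary lemma about the summary graph turns the criterion into a local condition. After that, a single argument replaces the three blocking arguments and the analysis of projected paths. It also replaces the separate proof originally given for the second adjustment set. For necessity we keep the idea of Ferreira and Assaad (2024), which is to confront one compatible graph with another, and we obtain all the required graphs from one construction.

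The next section fixes the definitions. The following one states and proves the theorem. We then read off the adjustment sets and conclude. The appendix relates the theorem to the observed distribution and is not used in its proof.

## Problem Setup

We use the setting of Ferreira and Assaad (2024). Fix a finite set $\mathcal V$ of time series and a maximal lag $\gamma_{max}\ge 0$. In any directed graph, a vertex counts among its own ancestors and descendants.

**Definition 1 (Linear Dynamic SCM).** A linear dynamic SCM consists of the equations
$$V_t:=\sum_{U\in\mathcal V}\ \sum_{k=0}^{\gamma_{max}}\alpha_{U_{t-k},V_t}\,U_{t-k}+\xi_{V_t}\qquad(V\in\mathcal V,\ t\in\mathbb Z),$$
with $\alpha_{V_t,V_t}=0$. The coefficient $\alpha_{U_{t-k},V_t}$ is the *direct effect* of $U_{t-k}$ on $V_t$.

**Definition 2 (Full-Time and Summary Causal Graphs).** The *full-time causal graph* (FTCG) has an edge $U_{t-k}\to V_t$ whenever $\alpha_{U_{t-k},V_t}\ne0$. The *summary causal graph* (SCG) has vertex set $\mathcal V$, and an edge $U\to V$ whenever the FTCG has some edge $U_{t-k}\to V_t$. Self-loops and pairs of opposite edges may occur.

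**Assumption 1.** The noises are jointly independent. The coefficients and the noise distributions are invariant under time shifts. The FTCG is acyclic.

Let $\mathcal G_s$ be the SCG of such a model. The symbols $Par$, $Anc$ and $Desc$ denote parents, ancestors and descendants in $\mathcal G_s$. An FTCG is *compatible* with $\mathcal G_s$ if its SCG is $\mathcal G_s$. Choosing a compatible FTCG amounts to giving each edge of $\mathcal G_s$ a nonempty set of lags in $\{0,\dots,\gamma_{max}\}$, in such a way that the edges with lag $0$ form an acyclic graph.

Throughout, we fix $X\neq Y$ in $\mathcal V$, an instant $t$, and a lag $0\le\gamma\le\gamma_{max}$. At larger lags the direct effect is zero by definition.

**Definition 3 (Valid Set).** Paths have distinct vertices and may traverse edges in either direction. In an FTCG, an interior vertex of a path is a *collider* if both of its edges on the path point into it. A set $\mathcal Z$ not containing the endpoints *blocks* the path if some non-collider lies in $\mathcal Z$, or some collider has no descendant in $\mathcal Z$. The set $\mathcal Z$ is *valid* in the FTCG if

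- it contains neither $X_{t-\gamma}$ nor a descendant of $Y_t$, and
- it blocks every path from $X_{t-\gamma}$ to $Y_t$ other than the edge $X_{t-\gamma}\to Y_t$.

This is the single-door criterion.

**Definition 4 (Identifiability from an SCG).** The effect $\alpha_{X_{t-\gamma},Y_t}$ is *identifiable* from $\mathcal G_s$ if $X\notin Par(Y)$, in which case it is zero, or if one finite set is valid in every compatible FTCG.

Ferreira and Assaad (2024) first describe identifiability as computability from the observed distribution, and then formulate the task as finding a set valid in every compatible FTCG. Both of their proofs concern this second notion, which is Definition 4. The distinction matters. The appendix shows that their criterion is still sufficient under the first description, taken literally, but is no longer necessary.

**Definition 5 (Paths and Cycles in SCGs).** Let $\langle V^1,\dots,V^n\rangle$ be a path in $\mathcal G_s$. Its $i$th step is *forward* if $\mathcal G_s$ contains $V^i\to V^{i+1}$ but not the opposite edge, *backward* if it contains only the opposite edge, and *two-way* if it contains both. The path is

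- *directed* if it has no backward step, and its edges are then the $V^i\to V^{i+1}$;
- *non-direct* if it is not a single forward step;
- *active* if no backward step comes later than a forward step.

A *cycle* is a directed path together with an edge from its last vertex to its first. In particular, a self-loop is a cycle.

The original definition of an active path forbids the pattern $\to\cdot\rightleftarrows\cdots\rightleftarrows\cdot\leftarrow$, with zero or more two-way steps. Ours is equivalent, as one sees by choosing a forward step and a later backward step as close together as possible.

## Complete Graphical Identifiability from One Component

We state the theorem, reduce its conditions to a local one, and then prove the two implications.

**Theorem 1 (Ferreira and Assaad 2024).** *Under Assumption 1, the effect $\alpha_{X_{t-\gamma},Y_t}$ fails to be identifiable from $\mathcal G_s$ exactly when $X\in Par(Y)$ and at least one of the following holds.*

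1. *$X\in Desc(Y)$, and some cycle through $X$ avoids $Y$.*
2. *Some active non-direct path $\langle V^1,\dots,V^n\rangle$ from $X$ to $Y$ has all its interior vertices in $Desc(Y)$, and either (a) $\gamma=0$, or (b) $\gamma>0$, $n\ge3$ and the path is directed.*

Let
$$\mathcal S=Anc(Y)\cap Desc(Y)$$
be the strongly connected component of $Y$. There is a directed path from any vertex of $\mathcal S$ to any other, and every such path stays in $\mathcal S$.

**Lemma 1.** *Let $X\in Par(Y)$. Then Condition 1 or Condition 2 holds if and only if*

- **(A)** *$\gamma=0$ and $X\in\mathcal S$, or*
- **(B)** *$X$ has a child in $\mathcal S\setminus\{Y\}$, possibly $X$ itself.*

*Proof.* Since $X\in Par(Y)$, we have $X\in\mathcal S$ if and only if $X\in Desc(Y)$. If (A) holds, take a directed path from $Y$ to $X$ and read it from $X$. It lies in $\mathcal S$ and has no forward step, so it satisfies Condition 2(a).

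Now suppose (A) fails. Then Condition 2 is equivalent to

> (2′) some directed path from $X$ to $Y$ with $n\ge3$ has its interior in $Desc(Y)$.

Indeed, such a path is active and non-direct, so only the implication from 2(a) to (2′) needs an argument. In that case $X\notin Desc(Y)$ and $V^2\in Desc(Y)$, so the first step is forward. The path is then directed because it is active, and $n\geq3$ because it is non-direct.

Under Condition 1 or (2′), the successor of $X$ on the cycle or path lies in $\mathcal S\setminus\{Y\}$, which gives (B). Conversely, let $W\in\mathcal S\setminus\{Y\}$ be a child of $X$, and follow $X\to W$ by a directed path from $W$ to $Y$. If that path avoids $X$, we obtain (2′). Otherwise $X\in\mathcal S$, and stopping at $X$ gives the cycle of Condition 1. ∎

**Definition 6 (A Finite Adjustment Set).** Write $Par(\mathcal S)=\bigcup_{W\in\mathcal S}Par(W)$, and let
$$\begin{aligned}
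\mathcal F&=\{V_s\mid V\in Desc(Y),\ s\ge t\},\\
\mathcal Z_0&=\{U_s\mid U\in Par(\mathcal S),\ t-\gamma_{max}\le s\le t\}\setminus(\mathcal F\cup\{X_{t-\gamma}\}).
\end{aligned}$$

*Proof of Theorem 1.* We may assume $X\in Par(Y)$. By Lemma 1, we must show that the effect is non-identifiable if and only if (A) or (B) holds.

*Suppose (A) or (B) holds.* Then $\mathcal S\ne\{Y\}$, so $\mathcal G_s$ has a cycle, and acyclicity of the FTCG forces $\gamma_{max}\ge1$. For a directed path $P$ in $\mathcal G_s$, let $\mathcal G_f[P]$ contain every edge of $\mathcal G_s$ at the lags $1,\dots,\gamma_{max}$, and the edges of $P$ also at lag $0$. Since $P$ is acyclic, this is a compatible FTCG.

Assume that $\mathcal Z$ is valid in every compatible FTCG. For $V\in\mathcal S$, taking $P$ from $Y$ to $V$ makes $V_t$ a descendant of $Y_t$. Hence $\mathcal Z$ is disjoint from $\mathcal S_t=\{V_t\mid V\in\mathcal S\}$.

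- If (A) holds, take $P$ from $Y$ to $X$. Then $\mathcal G_f[P]$ contains the path $X_t\leftarrow\cdots\leftarrow Y_t$.
- Otherwise, let $W$ be the child given by (B), and take $P$ from $W$ to $Y$. If $\gamma=0$, prefix $P$ with $X$, which is possible because then $X\notin\mathcal S$. For every $\gamma$, the graph $\mathcal G_f[P]$ now contains the path $X_{t-\gamma}\to W_t\to\cdots\to Y_t$.

The path obtained is not the edge $X_{t-\gamma}\to Y_t$, has no collider, and has its interior in $\mathcal S_t$. So $\mathcal Z$ does not block it, a contradiction.

*Suppose neither (A) nor (B) holds.* Let $\mathcal Z$ contain $\mathcal Z_0$ and be disjoint from $\mathcal F\cup\{X_{t-\gamma}\}$; for instance, $\mathcal Z=\mathcal Z_0$. Fix a compatible FTCG. No edge leaves $\mathcal F$, so no vertex of $\mathcal F$ has a descendant in $\mathcal Z$. This applies in particular to $Y_t\in\mathcal F$. Moreover $X_{t-\gamma}\notin\mathcal F$, because (A) fails.

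Let $\pi$ be a path from $X_{t-\gamma}$ to $Y_t$ that $\mathcal Z$ does not block. Let $U_s$ be its last vertex outside $\mathcal F$, and $W_r$ the next vertex. The edge between them points into $\mathcal F$, and a collider in $\mathcal F$ would block $\pi$. Therefore $\pi$ ends with
$$U_s\to W_r\to\cdots\to Y_t,$$
where possibly $W_r=Y_t$. As $W_r$ lies in $\mathcal F$ and is an ancestor of $Y_t$, we have $r=t$ and $W\in\mathcal S$. Its parent $U_s$ thus belongs to $\mathcal Z_0\cup\{X_{t-\gamma}\}$. A non-collider in $\mathcal Z_0$ would block $\pi$, so $U_s=X_{t-\gamma}$. Then $W$ is a child of $X$ in $\mathcal S$, and $W=Y$ because (B) fails. Hence $\pi$ is the edge $X_{t-\gamma}\to Y_t$, and $\mathcal Z$ is valid. ∎

The set $\mathcal F$ occurs as $\mathcal D_{\ge t}$ in the appendix of Ferreira and Assaad (2024). Their proofs also select, in separate cases, the last vertex before time $t$ and the last vertex whose series is outside $Desc(Y)$. The saving here comes from cutting each path once, at its last entry into $\mathcal F$, and from the fact that (B) depends only on the entering edge.

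**Example 1.** Take the edges $U\to X\to Y$ and $U\rightleftarrows Z\rightleftarrows W\rightleftarrows Y$. All five vertices lie in $\mathcal S$, and $Y$ is the only child of $X$. So the effect is identifiable exactly when $\gamma>0$. Adding a self-loop on $X$, or reversing $U\to X$, makes (B) hold, and identifiability is lost for all $0\le\gamma\le\gamma_{max}$. Up to self-loops on the other vertices, which do not affect (A) or (B), these are the three worked examples of Ferreira and Assaad (2024).

**Corollary 1.** *Identifiability can be decided in time linear in the size of $\mathcal G_s$.*

*Proof.* Two graph searches from $Y$ compute $\mathcal S$. It remains to inspect $X$ and its children. ∎

## A Family of Sound Adjustment Sets

The second half of the proof applies to more sets than $\mathcal Z_0$.

**Proposition 1.** *Suppose that $X\in Par(Y)$ and that $\alpha_{X_{t-\gamma},Y_t}$ is identifiable. For every $\mathcal U$ with $Par(\mathcal S)\subseteq\mathcal U\subseteq\mathcal V$, the set*
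$$\{U_s\mid U\in\mathcal U,\ t-\gamma_{max}\le s\le t\}\setminus(\mathcal F\cup\{X_{t-\gamma}\})$$
*is valid in every compatible FTCG.*

*Proof.* Neither (A) nor (B) holds, and the set contains $\mathcal Z_0$ and avoids $\mathcal F\cup\{X_{t-\gamma}\}$. The proof of Theorem 1 uses nothing else. ∎

The choices $\mathcal U=\mathcal V$ and $\mathcal U=Anc(Y)$ give the first and second adjustment sets of Ferreira and Assaad (2024). This recovers their Corollary 2 and their Proposition 1.

## Conclusion

When $X$ is a parent of $Y$, a common adjustment set can fail to exist for only two reasons. Either the lag is zero and $X$ belongs to the strongly connected component of $Y$, or $X$ has a child other than $Y$ in that component. In this form, the theorem of Ferreira and Assaad and the soundness of both of their adjustment sets follow from one construction and one argument on paths. We have not characterized the direct effects that can be recovered by means other than a common adjustment set. The appendix shows that this is a different problem.

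## Technical Appendix

We now compare Definition 4 with computability from the observed distribution. We use the usual regularity conditions for regression. The variables have finite second moments, the noises are centered with positive finite variances, and for each $t$ the noises at times $\ge t$ are independent of the variables before $t$. Regressions include an intercept.

### Identifiable Effects Are Regression Coefficients

The following instance of the single-door theorem can be checked directly.

**Proposition 2.** *Suppose that $X\in Par(Y)$ and that neither (A) nor (B) holds. For any set $\mathcal Z$ of Proposition 1, the effect $\alpha_{X_{t-\gamma},Y_t}$ is the coefficient of $X_{t-\gamma}$ in the least-squares regression of $Y_t$ on $\{X_{t-\gamma}\}\cup\mathcal Z$.*

*Proof.* Every parent of a vertex of $\mathcal S_t$ lies in $\mathcal S_t\cup\mathcal Z_0\cup\{X_{t-\gamma}\}$. On the right side of the equation of $Y_t$, repeatedly replace the variables of $\mathcal S_t$ by their own equations. By acyclicity this terminates and $Y_t$ never reappears. Since (B) fails, no substituted equation contains $X_{t-\gamma}$. Hence
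$$Y_t=\alpha_{X_{t-\gamma},Y_t}X_{t-\gamma}+L+\varepsilon,$$
where $L$ is linear in $\mathcal Z_0$ and $\varepsilon$ is linear in the noises of $\mathcal S_t$.

Each regressor is a function of the variables before $t$ and of the noises $\xi_{V_t}$ with $V\notin Desc(Y)$. So $\varepsilon$ is independent of the regressors. Their covariance matrix is nonsingular: in a nontrivial linear combination, the last variable in a causal order contributes a noise independent of the rest. The regression coefficients are therefore those displayed. ∎

### Necessity Is Specific to Adjustment

**Proposition 3.** *Let $\mathcal G_s$ be the cycle $X\to Y\to W\to X$, with $\gamma_{max}\ge1$ and $\gamma=0$. Condition 2(a) holds, yet $\alpha_{X_t,Y_t}$ is determined by $\mathcal G_s$ and the observed distribution.*

*Proof.* The path $X\leftarrow W\leftarrow Y$ satisfies Condition 2(a). Put $a=\alpha_{X_t,Y_t}$, $b=\alpha_{Y_t,W_t}$ and $c=\alpha_{W_t,X_t}$. Acyclicity gives $abc=0$.

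Regress $X_t$, $Y_t$ and $W_t$ on all variables at the times $t-\gamma_{max},\dots,t-1$. The residuals satisfy
$$e_Y=ae_X+\xi_{Y_t},\qquad e_W=be_Y+\xi_{W_t},\qquad e_X=ce_W+\xi_{X_t},$$
and their covariance matrix $\Sigma$ is determined by the observed distribution. Write this system as $e=Ae+\xi$, and let $\Omega$ be the diagonal covariance matrix of $\xi$. Then $\Sigma^{-1}=(I-A)^{\top}\Omega^{-1}(I-A)$, so
$$(\Sigma^{-1})_{XY}=-a/\operatorname{Var}(\xi_{Y_t}).$$
If this entry is zero, then $a=0$. Otherwise $bc=0$, so $e_X=c\,\xi_{W_t}+\xi_{X_t}$ is uncorrelated with $\xi_{Y_t}$, and $a=\Sigma_{XY}/\Sigma_{XX}$. Thus $a$ is a function of $\Sigma$. ∎

Consequently, non-identifiability in Theorem 1 cannot be strengthened to the existence of two models with the same SCG, the same distribution and different direct effects. Different notions of identifiability for families of graphs are compared in general by Yvernes et al. (2025).

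## References

Assaad, C. K.; Devijver, E.; and Gaussier, E. 2022. Survey and Evaluation of Causal Discovery Methods for Time Series. *Journal of Artificial Intelligence Research*, 73.

Assaad, C. K.; Ez-Zejjari, I.; and Zan, L. 2023. Root Cause Identification for Collective Anomalies in Time Series given an Acyclic Summary Causal Graph with Loops. In *AISTATS*. arXiv:2303.04038.

Belciug, I.; Ferreira, S.; and Assaad, C. K. 2025. On Efficient Adjustment for Micro Causal Effects in Summary Causal Graphs. arXiv:2512.18315.

Ferreira, S.; and Assaad, C. K. 2024. Identifiability of Direct Effects from Summary Causal Graphs. In *AAAI*. Version with appendix: arXiv:2306.16958.

Ferreira, S.; and Assaad, C. K. 2026. Average Controlled and Average Natural Micro Direct Effects in Summary Causal Graphs. In *UAI*, PMLR 337, 1574–1584. Preprint: arXiv:2410.23975.

Pearl, J. 2000. *Causality: Models, Reasoning, and Inference*. Cambridge University Press.

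Spirtes, P.; Richardson, T.; Meek, C.; Scheines, R.; and Glymour, C. 1998. Using Path Diagrams as a Structural Equation Modeling Tool. *Sociological Methods & Research*, 27(2).

Wright, S. 1921. Correlation and Causation. *Journal of Agricultural Research*, 20.

Yvernes, C.; et al. 2025. Identifiability in Causal Abstractions: A Hierarchy of Criteria. Workshop on Causal Abstractions and Representations at *UAI*.
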